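# Thompson Sampling Plays a Nash Equilibrium: Exact Regret in Multi-Task Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact asymptotic regret of Thompson sampling (TS) when $M$ players share data across bandit tasks whose mean rewards differ by less than $\epsilon$. The algorithm is plain posterior sampling from a prior supported on the set of similar tasks. We prove that the pull counts divided by $\ln T$ converge, almost surely and in mean, to the unique Nash equilibrium of an explicit public-goods game. The information-theoretic lower bound is the social optimum of the same game. It follows that TS gains from sharing on exactly the arms where a gain is possible, yet can miss the optimal regret by a factor of order $M$. These results come from a general law for TS under any convex structure: in logarithmic time, its pull counts follow a deterministic reflection problem. We also show that the existence of a regret constant is special to the $\epsilon$-similar model. For other convex structures the limit can be random, or can fail to exist almost surely.

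## 1 Introduction

When several learners face similar bandit problems and pool their observations, an experiment made by one of them spares the others some exploration. Wang et al. (2021) formalized this as the $\epsilon$-multi-player multi-armed bandit ($\epsilon$-MPMAB) problem. Wang, Zhang and Chaudhuri (2022) then asked whether Thompson sampling (TS) can exploit such similarity with frequentist guarantees. Their algorithm, RobustAgg-TS, saves a factor of $M$, the number of players, on arms whose gaps exceed $10\epsilon$.

Two questions remain. First, RobustAgg-TS is not a posterior sampler. It adds a bonus, inflates variances, switches between two distributions and postpones updates. What happens if the players simply encode similarity in a prior and sample from the posterior? Second, for gaps between $\epsilon/4$ and $10\epsilon$, the bounds in these two papers differ by a factor of $M$, which is the whole benefit of transfer. How much does TS transfer there?

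We answer both questions with one limit theorem. Our contributions are the following.

1. We find the exact regret constant of posterior sampling in the $\epsilon$-MPMAB problem, for every player and every arm. It is the unique equilibrium of a game in which each player explores as little as it can, given the exploration of the others (Theorem 4.1).

2. We give a necessary and sufficient condition for an arm to benefit from transfer. We show that TS is exactly optimal on identical tasks, and that its price of anarchy is of order $M$ (Theorem 4.2).

3. We describe TS under an arbitrary convex constraint on the means. Its expected regret is logarithmic, and its rescaled pull counts solve a reflection problem (Theorem 4.3). In this generality the regret constant can be random, or may not exist (Theorem 4.4).

4. Technical highlight: a correlated posterior has no product form, and its coordinates concentrate at exponentially different rates. We control it from both sides with one dilation inequality (Lemma 5.1). The inequality holds for every data set, so it is unaffected by when other players' observations arrive.

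## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the Euclidean norm. The letters $C,c$ denote positive constants that can change from line to line. They may depend on the instance, the prior and the activation sequence, but not on time.

### 2.1 Problem Formulation

There are $M$ players and $K$ arms, and arm $i$ has mean reward $\mu_i^p$ for player $p$. Rewards are either all Bernoulli, with means in $\mathbb M=(0,1)$, or all Gaussian with unit variance, with means in $\mathbb M=\mathbb R$. Let $\mathrm{kl}(x,y)$ be the Kullback–Leibler divergence in the family. In both cases $\mathrm{kl}(x,\cdot)$ is convex and $\mathrm{kl}(x,y)\ge(x-y)^2/2$. Let $\mathrm{kl}_+(x,y)$ equal $\mathrm{kl}(x,y)$ if $y>x$, and $0$ otherwise.

**Similarity.** For a known $\epsilon>0$, the interior of the $\epsilon$-MPMAB class is
$$\Theta_\epsilon=\{\lambda\in\mathbb M^{M\times K}:\ |\lambda_i^p-\lambda_i^q|<\epsilon\ \text{ for all } i,p,q\}.$$
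Put $\mu_*^p=\max_i\mu_i^p$ and $\Delta_i^p=\mu_*^p-\mu_i^p$. Throughout, each player has a unique optimal arm.

**Protocol.** In round $t$, each player in a set $\mathcal P_t\subseteq[M]$ pulls an arm. All actions and rewards are then made public. The sequence $(\mathcal P_t)$ is fixed in advance, and each player is active in $t^{1-o(1)}$ of the first $t$ rounds. This covers both concurrent and round-robin play.

**Performance metric.** Let $n_i^p(t)$ count the pulls of arm $i$ by player $p$ in the first $t$ rounds. The collective regret is $\mathcal R(T)=\sum_{i,p}\Delta_i^p\,n_i^p(T)$, and $\mathrm{Reg}(T)=\mathbb E\,\mathcal R(T)$.

### 2.2 Existing Results

Let $\mathcal I_\alpha=\{i:\max_p\Delta_i^p>\alpha\}$ and $\Delta_i^{\min}=\min_p\Delta_i^p$. Up to terms independent of $T$, RobustAgg-TS pays $O(\ln T/\Delta_i^{\min})$ for each arm in $\mathcal I_{10\epsilon}$. For every other arm it pays $O(\sum_{p:\Delta_i^p>0}\ln T/\Delta_i^p)$. The lower bound of Wang et al. (2021) has this second form only outside $\mathcal I_{\epsilon/4}$.

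### 2.3 Baselines

Fix an arm $i$ and let $S_i=\{p:\Delta_i^p>0\}$. Define a matrix $H=H^{(i)}$, indexed by $S_i$, by
$$H_{pp}=\mathrm{kl}(\mu_i^p,\mu_*^p),\qquad H_{pq}=\mathrm{kl}_+(\mu_i^q,\ \mu_*^p-\epsilon)\quad(q\ne p).$$
The entry $H_{pq}$ is the evidence that one pull by $q$ gives against arm $i$ being optimal for $p$. We compare TS with two constants:
$$C_i^{\rm ind}=\sum_{p\in S_i}\frac{\Delta_i^p}{H_{pp}},\qquad C_i^*=\min\Big\{\sum_{p\in S_i}\Delta_i^p\,y_p:\ y\ge0,\ Hy\ge\mathbf 1\Big\}.$$

The first is the optimal constant without sharing (Lai and Robbins, 1985). The second is the lower bound of Graves and Lai (1997) for algorithms with subpolynomial regret on the whole class. For Bernoulli rewards and one active player per round, Saber et al. (2020, Corollary 8 and Theorem 11) derive it in this form and attain it on generic instances. We use these facts only to interpret our theorems.

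## 3 Algorithm

Let $\Theta\subseteq\mathbb M^{M\times K}$ be a convex set that contains $\mu$ and is open in its affine hull, which has dimension $D\ge1$. The main case is $\Theta=\Theta_\epsilon$.

**Definition 3.1.** A prior $\Pi$ on $\Theta$ is *regular* if its $D$-dimensional density on $\Theta$ lies between two positive multiples of $e^{-\psi}$, for some strictly convex quadratic $\psi$.

Gaussian priors conditioned on $\Theta$ are regular. If $\Theta$ is bounded, so is any density bounded above and away from zero.

> **Algorithm 1: TS($\Pi$).** Let $\Pi_t$ be the posterior given all players' data from the first $t$ rounds. In round $t$, each player $p\in\mathcal P_t$ independently draws $\theta\sim\Pi_{t-1}$ and pulls an arm in $\arg\max_i\theta_i^p$.

For Bernoulli rewards and the uniform prior on $\Theta_\epsilon$, this is the usual Beta sampler, conditioned on the $M$ samples of each arm lying within $\epsilon$ of one another.

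## 4 Main Results

**The exploration game.** Fix an arm $i$. Each player $p\in S_i$ chooses an effort $y_p\ge0$, which stands for $y_p\ln T$ pulls. It minimizes its own regret $\Delta_i^py_p$ subject to $(Hy)_p\ge1$, that is, subject to having enough evidence to discard the arm. A *Nash equilibrium* is therefore a vector with
$$y\ge0,\qquad Hy\ge\mathbf 1,\qquad (Hy)_p=1\ \text{ whenever } y_p>0.\tag{1}$$
The social optimum of this game is $C_i^*$.

**Theorem 4.1 (Exact regret).** *Let $\mu\in\Theta_\epsilon$ and let $\Pi$ be any regular prior on $\Theta_\epsilon$. For every arm $i$ with $S_i\neq\emptyset$:*

*(a) The game has exactly one equilibrium $\bar y_i=(\bar y_i^p)_{p\in S_i}$. List $S_i$ in nondecreasing order of $\mu_*^p$. The players with positive effort are the first $k$, for some $k$, and their efforts are the unique solution of the leading $k\times k$ block of $Hy=\mathbf 1$.*

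*(b) Under TS($\Pi$), $n_i^p(T)/\ln T\to\bar y_i^p$ almost surely and in $L^1$, for every $p\in S_i$.*

*(c) If $(H\bar y_i)_p>1$, then almost surely player $p$ pulls arm $i$ only finitely often.*

*In particular,*
$$\lim_{T\to\infty}\frac{\mathrm{Reg}(T)}{\ln T}=\sum_iC_i^{\rm TS},\qquad\text{where}\quad C_i^{\rm TS}=\sum_{p\in S_i}\Delta_i^p\,\bar y_i^p .$$

The constant does not depend on the prior or on the activation sequence. By (a), it can be computed by solving at most $M$ linear systems per arm. The players are not strategic, but they divide the work as if they were: those with the lowest optimal rewards explore, and any others free-ride.

**Theorem 4.2 (Transfer and the price of anarchy).** *Let $\mu\in\Theta_\epsilon$ and $S_i\ne\emptyset$.*

*(a) $C_i^*\le C_i^{\rm TS}\le C_i^{\rm ind}$. If $\mu_*^p-\mu_i^q>\epsilon$ for some $p\ne q$, then $C_i^{\rm TS}<C_i^{\rm ind}$. Otherwise the three constants are equal.*

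*(b) If all tasks are identical, then*
$$C_i^{\rm TS}=C_i^*=\frac{M\Delta_i}{\mathrm{kl}(\mu_i,\mu_*)+(M-1)\,\mathrm{kl}_+(\mu_i,\mu_*-\epsilon)}.$$

*(c) For Gaussian rewards, $C_i^{\rm TS}\le M\,C_i^*$. If also $\Delta:=\Delta_i^{\min}>2\epsilon$, then $C_i^{\rm TS}\le\frac{\Delta(\Delta+2\epsilon)}{(\Delta-2\epsilon)^2}\,C_i^*$.*

*(d) For both reward families, every $M\ge2$ and every $\epsilon\le1/2$, some two-armed instance in $\Theta_\epsilon$ has $\sum_iC_i^{\rm TS}\ge\frac{M-1}{16}\sum_iC_i^*>0$.*

For $M\ge2$, the condition in (a) holds for every arm in $\mathcal I_{2\epsilon}$. On $\mathcal I_{10\epsilon}$, the ratio in (c) is at most $20/9$. In the instance of (d), every gap equals $2\epsilon/3$, and one player could explore for everyone at a cost independent of $M$. Under TS that player stops once its own doubts are resolved, and the regret grows linearly in $M$.

**General convex structures.** Let $\Theta$ be as in Section 3. Write $p^*$ for the pair formed by player $p$ and its optimal arm. Let $\mathcal S$ be the set of all other pairs $a=(p,i)$, and let $n(t)=(n_a(t))_{a\in\mathcal S}$. For $a=(p,i)\in\mathcal S$ and $y\in\mathbb R_+^{\mathcal S}$, define
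$$\Theta^\circ=\{\lambda\in\Theta:\lambda_{q^*}=\mu_{q^*}\text{ for all }q\},\qquad\Lambda_a=\{\lambda\in\Theta^\circ:\lambda_a>\mu_*^p\},$$
$$\mathrm{KL}_y(\lambda)=\sum_{b\in\mathcal S}y_b\,\mathrm{kl}(\mu_b,\lambda_b),\qquad I_a(y)=\inf_{\lambda\in\Lambda_a}\mathrm{KL}_y(\lambda),$$
with $I_a\equiv\infty$ if $\Lambda_a=\emptyset$. Put $d_a=\mathrm{kl}(\mu_a,\mu_*^p)$. Call $\mu$ *nondegenerate* if $\sup_{\Theta^\circ}\lambda_a\ne\mu_*^p$ for all $a=(p,i)\in\mathcal S$.

An *exploration path* is a nondecreasing Lipschitz map $x:[0,1]\to\mathbb R_+^{\mathcal S}$ with $x(0)=0$ such that, for every $a$,
$$z_a(s):=I_a(x(s))-s\ \ge\ 0,\qquad x_a\text{ is locally constant on }\{s:z_a(s)>0\}.\tag{2}$$
This is a reflection problem of Skorokhod type: each coordinate moves only when its own constraint is tight.

**Theorem 4.3 (The law of exploration).** *Let $\Pi$ be a regular prior on $\Theta$.*

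*(a) There is an integrable random variable $Y$ such that $|n(t)|\le Y+C\ln t$ for all $t$. In particular, $\mathrm{Reg}(T)=O(\ln T)$.*

*(b) Let $\mu$ be nondegenerate. Almost surely, for every $\xi>0$, all large $t$ and all $a\in\mathcal S$,*
$$I_a(n(t))\ge(1-\xi)\ln t,\tag{3}$$
$$I_a(n(t))\le(1+\xi)\ln t\quad\text{if $a$ is pulled in round }t+1.\tag{4}$$

*(c) Let $\mu$ be nondegenerate and put $x^T(s)=n(\lfloor T^s\rfloor)/\ln T$. Almost surely, every sequence $T\to\infty$ has a subsequence along which $x^T$ converges uniformly to an exploration path whose coordinate $x_a$ is $(1/d_a)$-Lipschitz.*

Part (c) gives $\limsup n_a(T)/\ln T\le1/d_a$. So a correct convex constraint never causes negative transfer at first order, for any player or arm.

The theorem also covers hierarchical Gaussian priors with a fixed nondegenerate covariance (Hong et al., 2022). There $\Theta=\mathbb R^{M\times K}$ and $I_a(y)=d_ay_a$, so the regret constant is $\sum_iC_i^{\rm ind}$. Such priors give no first-order transfer.

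Theorem 4.3 cannot be strengthened to convergence to a deterministic limit.

**Theorem 4.4 (No regret constant in general).** *Let the rewards be Gaussian.*

*(a) Split $M\ge11$ players into groups of sizes $5$ and $M-5$, and impose $\epsilon$-similarity only between players of different groups. There is an instance with identical tasks on which, for every regular prior, $\mathcal R(T)/\ln T$ tends to $5/\epsilon$ with positive probability and to $(M-5)/\epsilon$ with positive probability.*

*(b) There is a one-player, four-armed instance, with a uniform prior on a tetrahedron, on which $\mathcal R(T)/\ln T$ almost surely has no limit.*

## 5 Proof Ingredients

Generate the rewards from independent i.i.d. sequences, one for each of the $A=MK$ pairs. Let $\hat\mu_{b,n}$ be the average of the first $n$ rewards of pair $b$, and set
$$\Gamma_t=\sum_b\ \max_{1\le n\le t}\ n\,\mathrm{kl}(\hat\mu_{b,n},\mu_b).$$
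Write $\hat\mu_b$ for the empirical mean after $t$ rounds. The log-likelihood ratio of $\lambda$ against $\mu$ is
$$\ell_t(\lambda)=\sum_bn_b(t)\big[\mathrm{kl}(\hat\mu_b,\mu_b)-\mathrm{kl}(\hat\mu_b,\lambda_b)\big].\tag{5}$$
It is concave in $\lambda$ and at most $\Gamma_t$. Normalize $\psi(\mu)=0$ and let $f_t=\ell_t-\psi$. Then $f_t$ is concave, and
$$f_t(\mu)=0,\qquad f_t(\lambda)\le\Gamma_t+C-c\|\lambda-\mu\|^2.\tag{6}$$

**Technical highlight.** The next lemma replaces the explicit Gaussian and Beta tail bounds used in analyses with independent arms.

**Lemma 5.1 (Dilation).** *The following hold for every realization of the data.*

*(a) For $\rho\in(0,1)$ and $L\ge0$, we have $\Pi_t(f_t\le-L)\le C\rho^{-D}e^{-(1-\rho)L}$.*

*(b) For every $\lambda^\circ\in\Theta$ and $\eta>0$ there is a constant $\kappa\in(0,1)$ such that, for all $g\ge\max(\Gamma_t,1)$ and $\rho=\kappa/\sqrt g$,*
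$$\Pi_t(\|\lambda-\lambda^\circ\|<\eta)\ge c\,\rho^D\exp\big((1-\rho)(f_t(\lambda^\circ)-g)\big).$$

*Proof.* Let $\nu$ be the probability measure on $\Theta$ with density proportional to $e^{f_t}$. By regularity, $c\,\nu\le\Pi_t\le C\,\nu$. The map $h(\lambda)=(1-\rho)\lambda^\circ+\rho\lambda$ sends $\Theta$ into itself and has Jacobian $\rho^D$. By concavity of $f_t$, every Borel set $E\subseteq\Theta$ satisfies
$$\nu(h(E))\ge\rho^D\int_Ee^{(1-\rho)(f_t(\lambda^\circ)-f_t(\lambda))}\,d\nu(\lambda).\tag{7}$$

Taking $\lambda^\circ=\mu$ and $E=\{f_t\le-L\}$ gives $\nu(E)\le\rho^{-D}e^{-(1-\rho)L}$. This proves (a).

With $\rho=1/2$, the same bound shows that $E=\{f_t>-2(D+1)\ln2\}$ has $\nu(E)\ge1/2$. By (6), this set lies within distance $C\sqrt g$ of $\mu$. Now take $\rho=\kappa/\sqrt g$ with $\kappa$ small, so that $h(E)$ lies within distance $\eta$ of $\lambda^\circ$. Then (7) and $f_t\le g+C$ give (b). ∎

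At $\lambda^\circ=\mu$, the exponent in (b) is $-g+\kappa\sqrt g$. The gain $\kappa\sqrt g$ absorbs all the logarithmic factors that adaptive sampling costs in the concentration of $\Gamma_t$. This is why updates need not be delayed, and it leads to Theorem 4.3(a).

Once the suboptimal counts are logarithmic, the optimal means are known to polynomial accuracy. The posterior is then governed by the functions $I_a$.

**Lemma 5.2.** *Let $\mu$ be nondegenerate. Almost surely, for every $\xi>0$, all large $t$ and all $a=(p,i)\in\mathcal S$:*

*(a) If $0\le L\le2\ln t$ and some $\lambda\in\Theta$ has $\lambda_a\ge\lambda_{p^*}$ and $f_t(\lambda)\ge-L$, then $I_a(n(t))\le L+\xi\ln t$.*

*(b) $\Pi_t(\lambda_a>\lambda_{p^*})\ge\exp(-I_a(n(t))-\xi\ln t)$.*

This lemma yields the rest of Theorem 4.3.

**Why the $\epsilon$-similar model has a constant.** On $\Theta_\epsilon$, the functions $I_a$ are linear and given by the rows of $H$. The matrix $H$ need not be symmetric or diagonally dominant, but it is ordered. Number $S_i$ as $1,\dots,m$, in nondecreasing order of $\mu_*^p$, and write
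$$H=\mathrm{diag}(w)+Q,\qquad Q_{pq}=\mathrm{kl}_+(\mu_i^q,\mu_*^p-\epsilon)\quad\text{for all }p,q.\tag{8}$$
Then $w_p>0$, and $Q_{pq}$ is nondecreasing in $p$.

Call a vector $v$ *$k$-balanced* if $v_p>0$ and $(Hv)_p=1$ for $p\le k$, while $v_p=0$ for $p>k$. We allow $k=0$.

**Lemma 5.3.** *For each $k$ there is at most one $k$-balanced vector. If $v$ is $j$-balanced and a $k$-balanced vector exists for some $k>j$, then $(Hv)_{j+1}<1$.*

The velocity of an exploration path is balanced at almost every time, and Lemma 5.3 forces it to equal the equilibrium. The appendix gives all remaining proofs.

## 6 Related Work

With independent arms, TS attains the Lai–Robbins constant (Kaufmann et al., 2012; Korda et al., 2013; Agrawal and Goyal, 2017), and Han (2026) describes its pull counts more finely. We take from Kaufmann et al. the plan of first showing that the optimal arm is pulled often.

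The closest analysis of posterior sampling under general structure is that of Gopalan et al. (2014). For finitely supported priors, they bound the suboptimal pulls from above, with high probability, by an optimization over paths of pull counts. They leave continuous priors open. The idea of following the counts through accumulated divergences is theirs. Theorem 4.3 treats continuous priors on convex sets, gives estimates in both directions, and controls the expectation.

K. Wang (2026) studies MINTS, a variant that places a prior only on the identity of the best arm. That work proves an almost sure Lai–Robbins upper bound under any structure, and sharp constants in the unstructured and unimodal cases. Lattimore and Szepesvári (2017) argue that TS can be far from optimal in linear bandits.

Saber et al. (2020) study players with pairwise similarity bounds. The constraints $Hy\ge\mathbf 1$ appear in their lower bound, and they note that a greedy index rule need not use this structure optimally. They do not analyze TS. To our knowledge, the equilibrium, its uniqueness and the convergence of TS to it are new.

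Free-riding in experimentation goes back to Bolton and Harris (1999), and (1) is a weighted form of the public-goods game of Bramoullé and Kranton (2007). The dilation in (7) is a classical device, used for example by Blum and Kalai (1999). The example in Theorem 4.4(b) is inspired by Shapley's (1964) cycle for fictitious play.

## 7 Conclusion

With shared data, TS collects enough evidence for every player, but no player takes into account the value of its pulls to the others. In the $\epsilon$-MPMAB problem this principle determines the regret exactly, and it can cost a factor of order $M$.

Our results are asymptotic, and we have not quantified the lower-order terms. They concern exact posterior sampling rather than RobustAgg-TS. Boundary instances, tied optimal arms and rarely active players remain open.

---

# Appendix

**Outline.** Section A collects basic facts and Section B gives the concentration bound. Section C proves Theorem 4.3, Section D proves Theorems 4.1 and 4.2, and Section E proves Theorem 4.4.

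## A Basic Definitions and Facts

**Fact A.1.** *Suppose $\Lambda_a\ne\emptyset$. Then $I_a$ is positively homogeneous and continuous on $\mathbb R_+^{\mathcal S}$, and*
$$I_a(y+y')\ge I_a(y)+d_ay'_a\qquad(y,y'\ge0).$$
*For every $\xi>0$ there is a finite set $F\subseteq\Lambda_a$ such that $\min_{\lambda\in F}\mathrm{KL}_y(\lambda)\le I_a(y)+\xi|y|$ for all $y\ge0$.*

*Proof.* Homogeneity is clear. The inequality holds because $\mathrm{kl}(\mu_a,\lambda_a)\ge d_a$ on $\Lambda_a$, and it shows that $I_a$ is nondecreasing.

As an infimum of linear functions, $I_a$ is upper semicontinuous. For $\eta\in(0,1)$, every $y'\ge0$ close enough to $y$ satisfies $y'\ge(1-\eta)y$. Hence $I_a(y')\ge(1-\eta)I_a(y)$, which gives lower semicontinuity.

Finally, the open sets $\{y:\mathrm{KL}_y(\lambda)<I_a(y)+\xi\}$, for $\lambda\in\Lambda_a$, cover the simplex. Take a finite subcover and use homogeneity. ∎

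**Fact A.2.** *If $\Theta=\Theta_\epsilon$, then $\mu$ is nondegenerate, and $I_{(p,i)}(y)=\sum_{q\in S_i}H_{pq}\,y_{(q,i)}$ for every $p\in S_i$.*

*Proof.* Every $\lambda\in\Lambda_{(p,i)}$ has $\lambda_i^p>\mu_*^p$ and $\lambda_i^q>\mu_*^p-\epsilon$. This gives the inequality "$\ge$".

Conversely, take a small $\eta>0$, leave the other arms unchanged, and put
$$\lambda_i^p=\mu_*^p+\eta,\qquad\lambda_i^q=\max(\mu_i^q,\ \mu_*^p-\epsilon+2\eta)\quad(q\ne p).$$
We check that $\lambda\in\Theta_\epsilon$. We have $\lambda_i^p-\lambda_i^q\le\epsilon-\eta$ and $\lambda_i^q-\lambda_i^p\le\max(\mu_i^q-\mu_i^p,\eta-\epsilon)<\epsilon$. Distances among the players other than $p$ do not increase.

If arm $i$ is optimal for $q$, then $\mu_i^q=\mu_*^q>\mu_*^p-\epsilon$, so this coordinate is unchanged for small $\eta$. Thus $\lambda\in\Lambda_{(p,i)}$, which proves nondegeneracy. Letting $\eta\to0$ gives "$\le$". ∎

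Let $J_t(\lambda)=\sum_bn_b(t)\,\mathrm{kl}(\mu_b,\lambda_b)$, where the sum runs over all pairs. Then $J_t\ge\mathrm{KL}_{n(t)}$, with equality on $\Theta^\circ$. Let $\varphi$ be the natural parameter: $\varphi(x)=x$ for Gaussian rewards and $\varphi(x)=\ln\frac x{1-x}$ for Bernoulli rewards.

**Fact A.3.** *If $\varphi$ is $\beta$-Lipschitz between $\mu_b$ and $\lambda_b$ for every $b$, then*
$$|\ell_t(\lambda)+J_t(\lambda)|\le2\beta\sqrt{\Gamma_tJ_t(\lambda)}.$$

*Proof.* We have $\ell_t(\lambda)+J_t(\lambda)=\sum_bn_b(t)(\hat\mu_b-\mu_b)(\varphi(\lambda_b)-\varphi(\mu_b))$. Apply the Cauchy–Schwarz inequality and $(x-y)^2\le2\,\mathrm{kl}(x,y)$. ∎

## B Concentration Bounds

**Lemma B.1.** *For $t\ge3$ and $x\ge A$, we have $\Pr(\Gamma_t\ge x)\le C(x\ln t)^{2A}e^{-x}$. Moreover, $\Gamma_t=o(\ln t)$ almost surely.*

*Proof.* Let $G_b$ be the $b$-th summand of $\Gamma_t$. We use peeling, as in Garivier and Cappé (2011). The maximal Chernoff bound states that
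$$\Pr\big(\exists n\ge m:\ \mathrm{kl}(\hat\mu_{b,n},\mu_b)\ge y\big)\le2e^{-my}.$$
For $u\ge1$, cover $[1,t]$ by at most $1+2u\ln t$ intervals of the form $[m,(1+1/u)m)$. On each of them, $n\,\mathrm{kl}(\hat\mu_{b,n},\mu_b)$ reaches $u$ with probability at most $2e^{-u/(1+1/u)}\le2e^{1-u}$. Hence
$$\Pr(G_b\ge u)\le2e(1+2u\ln t)e^{-u},$$
and this also holds for $u=0$.

If $\Gamma_t\ge x$, there are integers $u_b\ge0$ with $G_b\ge u_b$ for all $b$ and $\sum_bu_b=\lceil x\rceil-A$. There are at most $(x+1)^A$ such vectors, and the $G_b$ are independent. A union bound gives the first claim.

For the second, apply the first with $t=2^j$ and $x=\sqrt j$. Then use the Borel–Cantelli lemma and the monotonicity of $\Gamma_t$. ∎

## C Proof of Theorem 4.3

### C.1 Proof of part (a)

Fix a player $p$. Let $t_j$ be its $j$-th active round, so that $\ln t_j\sim\ln j$, and let $\theta^{(j)}$ be its sample in that round. Put $g_j=\ln j+(\ln j)^{1/3}$. Call $j$ *bad* if at least one of the following occurs:

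1. $\Gamma_{t_j}>g_j$;
2. $f_{t_j-1}(\theta^{(j)})\le-3\ln j$;
3. $n_{p^*}(t_j-1)<(\ln j)^2$.

**The number of bad indices is integrable.** By Lemma B.1, event 1 has probability $O\big((\ln j)^{4A}j^{-1}e^{-(\ln j)^{1/3}}\big)$, which is summable. By Lemma 5.1(a) with $\rho=1/2$, event 2 has probability $O(j^{-3/2})$.

For event 3, let $\pi_k$ be the conditional probability, given the past, that $p$ pulls its optimal arm at its $k$-th activation. Any sample close enough to $\mu$ causes such a pull. If event 1 fails and $j$ is large, Lemma 5.1(b) with $\lambda^\circ=\mu$ and $g=g_j$ therefore gives
$$\pi_k\ge c\,g_j^{-D/2}e^{-g_j+\kappa\sqrt{g_j}}\ge(\ln j)^3/j\qquad\text{for all }k<j.$$
The variable $\exp\big(-n_{p^*}(t_j-1)+(1-e^{-1})\sum_{k<j}\pi_k\big)$ is the value of a supermartingale started at $1$. By Markov's inequality, event 3 occurs without event 1 with probability at most $\exp((\ln j)^2-c(\ln j)^3)$. This is also summable.

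**Pulls at the other indices.** Suppose $j$ is large and not bad. Write $\theta=\theta^{(j)}$ and $n_b=n_b(t_j-1)$. By (5) and $\psi\ge-C$,
$$\sum_bn_b\,\mathrm{kl}(\hat\mu_b,\mu_b)\le g_j,\qquad\sum_bn_b\,\mathrm{kl}(\hat\mu_b,\theta_b)\le g_j+3\ln j+C.$$
Hence $n_b(\theta_b-\mu_b)^2\le C\ln j$ for every $b$. Since event 3 fails, $|\theta_{p^*}-\mu_*^p|\le C/\sqrt{\ln j}$.

If $p$ pulls $a=(p,i)\in\mathcal S$, then $\theta_a\ge\theta_{p^*}$, so $\theta_a-\mu_a\ge\Delta_i^p/2$. This forces $n_a\le C\ln j$. Thus at most $C\ln t+1$ pulls of $a$ by round $t$ occur at large indices that are not bad. Summing over all players and arms proves (a). ∎

### C.2 Proof of Lemma 5.2

By Lemma B.1 and part (a), almost surely $\Gamma_t=o(\ln t)$ and $|n(t)|=O(\ln t)$. It follows that $n_{q^*}(t)\ge\sqrt t$ for all $q$ and all large $t$. Fix such an outcome.

**Part (b).** We may assume $\Lambda_a\ne\emptyset$. By Fact A.1, there is a finite set $F\subseteq\Lambda_a$ such that, for all large $t$, some $\lambda^\circ\in F$ has
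$$J_t(\lambda^\circ)\le I_a(n(t))+\tfrac\xi2\ln t.$$
Since $J_t(\lambda^\circ)=O(\ln t)$, Fact A.3 gives $f_t(\lambda^\circ)\ge-J_t(\lambda^\circ)-o(\ln t)$. A ball of fixed radius around each point of $F$ lies in $\{\lambda_a>\lambda_{p^*}\}$. Apply Lemma 5.1(b) with $g=\max(\Gamma_t,1)=o(\ln t)$.

**Part (a).** Fix a small $\eta>0$. We move $\lambda$ into $\Lambda_a$ in three steps. All error terms are uniform in $\lambda$ and $L$.

*Step 1: shrink towards $\mu$.* Let $\lambda'=(1-\eta)\lambda+\eta\mu$. We have $\ell_t(\lambda)\ge-L-C$ and $\ell_t(\mu)=0$, so concavity gives $\ell_t(\lambda')\ge-L-C$. For Bernoulli rewards, the coordinates of $\lambda'$ lie in a compact subinterval of $(0,1)$ that depends only on $\eta$ and $\mu$. So in both families Fact A.3 applies with a fixed $\beta$, and gives
$$J_t(\lambda')\le L+o(\ln t).$$
Consequently $|\lambda'_{q^*}-\mu_{q^*}|\le t^{-1/5}$ for all $q$ and all large $t$. Also, $\lambda'_a\ge\lambda'_{p^*}-\eta\Delta_i^p$.

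*Step 2: correct the optimal coordinates.* Let $V$ be the linear space parallel to the affine hull of $\Theta$. The map $v\mapsto(v_{q^*})_q$ on $V$ has a linear right inverse on its image. So there is $v\in V$ with $v_{q^*}=\lambda'_{q^*}-\mu_{q^*}$ for all $q$ and $\|v\|\le Ct^{-1/5}$.

Let $\omega=t^{-1/6}$. The point $\mu-v/\omega$ tends to $\mu$, so it lies in $\Theta$ for large $t$. Therefore
$$\lambda''=\frac{\lambda'+\omega(\mu-v/\omega)}{1+\omega}\in\Theta^\circ.$$
For large $t$ we have $\lambda''_a\ge\mu_*^p-2\eta\Delta_i^p$. By convexity, $\mathrm{KL}_{n(t)}(\lambda'')\le L+o(\ln t)$.

*Step 3: cross the threshold.* If $\Lambda_a=\emptyset$, nondegeneracy gives $\sup_{\Theta^\circ}\lambda_a<\mu_*^p$. For small $\eta$ this contradicts Step 2, so no $\lambda$ satisfies the hypothesis.

Otherwise fix $\lambda^+\in\Lambda_a$, independently of $\eta$, and let $\alpha=3\eta\Delta_i^p/(\lambda_a^+-\mu_*^p)$. For small $\eta$ we have $\alpha<1$, and $(1-\alpha)\lambda''+\alpha\lambda^+$ belongs to $\Lambda_a$. By convexity,
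$$I_a(n(t))\le L+o(\ln t)+\alpha\,\mathrm{KL}_{n(t)}(\lambda^+)\le L+o(\ln t)+C\eta\ln t,$$
where $C$ does not depend on $\eta$. Choose $\eta$ with $C\eta<\xi$. ∎

### C.3 Proof of parts (b) and (c)

It suffices to treat countably many values $\xi\in(0,1)$.

**Inequality (4).** Let $L=(1+\xi/2)\ln t$ and choose $\rho$ with $(1-\rho)(1+\xi/2)>1$. By Lemma 5.1(a) and the Borel–Cantelli lemma, for all large $t$ every sample $\theta$ drawn in round $t+1$ has $f_t(\theta)>-L$. A sample that causes a pull of $a=(p,i)$ has $\theta_a\ge\theta_{p^*}$. Lemma 5.2(a), applied with $\xi/2$, gives (4).

**Inequality (3).** Let $Z_p(t)$ be the sum, over the first $t$ rounds, of the conditional probabilities that $p$ pulls a suboptimal arm. By Lévy's extension of the Borel–Cantelli lemma (Williams, 1991, Theorem 12.15), almost surely $Z_p(t)$ either stays bounded or is asymptotic to the number of such pulls. So $Z_p(t)=O(\ln t)$ by part (a).

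Suppose $I_a(n(t))<(1-\xi)\ln t$ for $a=(p,i)$ and a large $t$. By Lemma 5.2(b) and the monotonicity of $I_a$, in each active round in $(\sqrt t,t]$ player $p$ pulls a suboptimal arm with conditional probability at least $t^{-1+\xi/2}$. There are $t^{1-o(1)}$ such rounds, so $Z_p(t)\ge t^{\xi/2-o(1)}$. This is impossible for large $t$.

**Part (c).** By (4), pairs with $\Lambda_a=\emptyset$ are pulled finitely often. Consider any other $a$. Let $t<t'$ be large, and suppose $u+1$ is the last round in $(t,t']$ in which $a$ is pulled. By (4), Fact A.1 and (3),
$$(1+\xi)\ln t'\ge I_a(n(u))\ge(1-\xi)\ln t+d_a\big(n_a(t')-1-n_a(t)\big).$$
Since $\xi$ is arbitrary, it follows that
$$0\le x_a^T(s')-x_a^T(s)\le(s'-s)/d_a+o(1)\qquad\text{uniformly in }s\le s'.$$
Also $x^T(0)\to0$. The Arzelà–Ascoli argument now gives uniformly convergent subsequences. Each limit $x$ is nondecreasing, starts at $0$, and has the stated Lipschitz constants.

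By (3) and the continuity and homogeneity of $I_a$, we have $I_a(x(s))\ge s$. If $I_a(x(s))>s$, then $s>0$, and for some $\xi>0$ we have $I_a(x^T(r))>(1+\xi)r$ for all $r$ near $s$ and all large $T$ in the subsequence. By (4), $a$ is not pulled in the corresponding rounds. So $x_a$ is constant near $s$. ∎

**Remark C.1.** Section C.1 uses the sampling rule of only one player at a time, and Section C.2 uses only the growth of the counts. Suppose some players are replaced by players who always pull their optimal arms. Then Lemmas 5.1 and 5.2 still hold for all pairs, and (3) and (4) still hold for the pairs of the remaining players.

## D Proofs of Theorems 4.1 and 4.2

We fix an arm $i$ and use the numbering and the decomposition in (8).

### D.1 Proof of Lemma 5.3

For $p<m$, define
$$(Bv)_p=w_{p+1}v_{p+1}+\sum_q(Q_{p+1,q}-Q_{pq})\,v_q.$$
All coefficients are nonnegative, the coefficient of $v_{p+1}$ is positive, and
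$$(Hv)_{p+1}-(Hv)_p=(Bv)_p-w_pv_p.\tag{9}$$

Let $v$ be $j$-balanced and $u$ be $k$-balanced, with $j\le k$. The case $j=0$ is trivial, so assume $j\ge1$. Let $\tau=\max_{q\le j}v_q/u_q$, and let $p$ be the largest maximizer. Then $v\le\tau u$.

If $p<k$, then $v_{p+1}<\tau u_{p+1}$. Applying (9) to $u$, we get
$$(Bv)_p<\tau(Bu)_p=\tau w_pu_p=w_pv_p.$$
By (9) again, $(Hv)_{p+1}<(Hv)_p=1$. This rules out $p<j$, so $p=j$.

If $j<k$, we have just shown that $(Hv)_{j+1}<1$. If $j=k$, the ratio $v_q/u_q$ is maximal at $q=k$. Exchanging $u$ and $v$ shows that it is also minimal there. Hence $v=\tau u$, and $(Hv)_1=(Hu)_1=1$ gives $\tau=1$. ∎

### D.2 Proof of Theorem 4.1

**The equilibrium.** Condition (1) is equivalent to
$$w_py_p=\max\big(1-(Qy)_p,\,0\big)\qquad\text{for all }p.$$
Brouwer's theorem on $\prod_p[0,1/w_p]$ gives a solution $\bar y$. The right side is nonincreasing in $p$, so every equilibrium is $k$-balanced for some $k\ge1$.

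Since $H\bar y\ge\mathbf 1$, Lemma 5.3 shows that no balanced vector has larger support than $\bar y$. So all equilibria have the same $k$, and by Lemma 5.3 they coincide. The leading $k\times k$ block of $H$ is nonsingular, since adding a small kernel vector to $\bar y$ would give a second $k$-balanced vector. This proves (a).

**Uniqueness of the exploration path.** By Fact A.2, condition (2) decouples across arms. Let $x$ be the part of an exploration path that belongs to arm $i$, so that $z_p(s)=(Hx(s))_p-s$.

First we show that $z_1\le\dots\le z_m$. Fix $s$ and $p<m$, and let $r$ be the last zero of $z_p$ in $[0,s]$. Then $x_p$ is constant on $[r,s]$. With $h=x(s)-x(r)\ge0$,
$$z_p(s)=(Qh)_p-(s-r)\le(Qh)_{p+1}-(s-r)\le z_{p+1}(s)-z_{p+1}(r)\le z_{p+1}(s).$$
Hence $\{p:z_p(s)=0\}$ is an initial segment $[l(s)]$, possibly empty.

Let $s\in(0,1)$ be a point where $x$ is differentiable, and put $v=\dot x(s)$. By (2), $v$ is supported on $[l(s)]$. For $p\le l(s)$, the function $z_p$ has a minimum at $s$, so $(Hv)_p=1$. Thus $w_pv_p=1-(Qv)_p$ is nonincreasing on $[l(s)]$, and $v$ is $j$-balanced for some $j\le l(s)$.

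We saw above that $j\le k$. If $j<k$, Lemma 5.3 gives $\dot z_{j+1}(s)=(Hv)_{j+1}-1<0$, and this rules out $j+1\le l(s)$. In summary,
$$j<k\quad\Longrightarrow\quad l(s)=j\ \text{ and }\ \dot z_{j+1}(s)<0.\tag{10}$$

We now show by induction that $z_p\equiv0$ for $p\le k$. Suppose this holds for all smaller indices. At almost every $s$ with $z_p(s)>0$, we have $j\le l(s)=p-1<k$. Then (10) gives $j=p-1$ and $\dot z_p(s)<0$. A nonnegative Lipschitz function that starts at $0$ and has negative derivative almost everywhere on its positivity set is identically zero. This completes the induction.

So $l(s)\ge k$ for all $s$, and (10) forces $j=k$. By Lemma 5.3, $\dot x=\bar y$ almost everywhere, and hence $x(s)=s\bar y$.

**Convergence.** Theorem 4.3(c) at $s=1$ now gives almost sure convergence. Theorem 4.3(a) and dominated convergence give convergence in $L^1$. This proves (b). Finally, $I_{(p,i)}(n(t))/\ln t\to(H\bar y)_p$, so (c) follows from (4). ∎

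### D.3 Proof of Theorem 4.2

**(a)** The equilibrium is feasible for the program that defines $C_i^*$, and (1) gives $\bar y_p\le1/H_{pp}$. This proves both inequalities.

Suppose $\mu_*^p-\mu_i^q>\epsilon$ with $p\ne q$. Similarity implies $p,q\in S_i$, and $H_{pq}>0$. Either $\bar y_q=0<1/H_{qq}$, or $H_{pq}\bar y_q>0$, in which case $\bar y_p<1/H_{pp}$. In both cases $C_i^{\rm TS}<C_i^{\rm ind}$. If there is no such pair, $H$ is diagonal and the three constants agree.

**(b)** All rows and columns of $H$ have the same sum $\sigma$, which is the denominator in the statement. So $\mathbf 1/\sigma$ is the equilibrium. Summing the constraints shows that every feasible $y$ has $|y|\ge M/\sigma$.

**(c)** Similarity gives $\mu_*^p-\epsilon-\mu_i^q\le\min(\Delta_i^p,\Delta_i^q)$, so $H_{pq}\le\Delta_i^p\Delta_i^q/2$ for all $p,q$. The constraint $(Hy)_p\ge1$ then implies $C_i^*\ge2/\Delta_i^p$ for each $p\in S_i$. Hence
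$$C_i^{\rm TS}\le\sum_{p\in S_i}2/\Delta_i^p\le M\,C_i^*.$$

If $\Delta>2\epsilon$, every entry of $H$ is at least $(\Delta-2\epsilon)^2/2$. A tight constraint therefore gives $|\bar y|\le2/(\Delta-2\epsilon)^2$. Every gap of arm $i$ is at most $\Delta+2\epsilon$, and $C_i^*\ge2/\Delta$. The second bound follows.

**(d)** Let $\delta=\epsilon/3$. Give player $1$ the means $(\frac12,\frac12-2\delta)$ and every other player the means $(\frac12+2\delta,\frac12)$. This instance lies in $\Theta_\epsilon$, and arm $2$ has gap $2\delta$ for everyone.

The only nonzero off-diagonal entries of $H$ are $H_{p1}=\mathrm{kl}(\frac12-2\delta,\frac12-\delta)$ for $p\ge2$. By convexity, $H_{p1}\le H_{11}/2$. Hence $\bar y_1=1/H_{11}$, and $\bar y_p\ge1/(2H_{22})$ for $p\ge2$.

The vector $(1/H_{21},0,\dots,0)$ is feasible. The ratio of the two constants is therefore at least $(M-1)H_{21}/(2H_{22})$. For Gaussian rewards, $H_{21}/H_{22}=1/4$. For Bernoulli rewards, Pinsker's inequality gives $H_{21}\ge2\delta^2$, and $H_{22}=-\frac12\ln(1-16\delta^2)\le16\delta^2$ because $\delta\le1/6$. ∎

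## E Proof of Theorem 4.4

### E.1 A random limit

Take $K=2$, with $\mu_1^p=2\epsilon$ and $\mu_2^p=0$ for all $p$. Index the suboptimal pairs by players. Then
$$I_p(y)=2\epsilon^2y_p+\frac{\epsilon^2}2\sum_{q\text{ in the other group}}y_q.$$
Indeed, $\lambda_2^p>2\epsilon$ forces $\lambda_2^q>\epsilon$ throughout the other group. Conversely, for small $\eta$, the values $2\epsilon+\eta$ for $p$, $\epsilon+2\eta$ for the other group and $3\eta$ for the rest of $p$'s group are admissible. In particular, the instance is nondegenerate.

Choose either group, say of size $m\ge5$. Consider the modified process in which all players outside this group always pull arm $1$. By Remark C.1, (3) and (4), each player $p$ in the group has $n_2^p(t)\sim\ln t/(2\epsilon^2)$ almost surely. So $\mathcal R(T)/\ln T\to m/\epsilon$, and each outside player $q$ has $I_q(n(t))\sim\frac m4\ln t$.

Since $m/4>1.2$, Lemma 5.2(a) shows that, for large $t$, every $\lambda$ with $\lambda_2^q\ge\lambda_1^q$ has $f_t(\lambda)<-1.2\ln t$. Lemma 5.1(a) with $\rho=0.1$ then gives, almost surely in the modified process,
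$$\gamma_t^q:=\Pi_{t-1}(\lambda_2^q\ge\lambda_1^q)=O(t^{-1.08}).$$
Each $\gamma_t^q$ is less than $1$. So the product $P=\prod(1-\gamma_t^q)$, over all rounds $t$ and all active outside players $q$, is almost surely positive.

Let $E$ be the event that, under TS, no outside player ever pulls arm $2$. Restricted to $E$, the law of the history under TS has density $P$ with respect to the modified law. To see this, compare the two laws over a finite horizon, where the density is the partial product, and pass to the monotone limit.

Therefore $\Pr(E)>0$, and $\mathcal R(T)/\ln T\to m/\epsilon$ almost surely on $E$. Apply this to both groups. ∎

### E.2 No limit

**The instance.** Arm $0$ has mean $0$ throughout $\Theta$. The arms $a\in\{1,2,3\}$, indexed cyclically, have $\mu_a=-a$. For a small $\eta>0$, let
$$v_a=(1+\eta)\,a\,e_a-10\,e_{a+1},$$
where $e_a$ is the $a$-th coordinate vector. Let $\Theta$ be the relative interior of the tetrahedron with vertices $\mu+v_1$, $\mu+v_2$, $\mu+v_3$ and $\mu-\eta(v_1+v_2+v_3)$. The $v_a$ are linearly independent, so $\mu\in\Theta$. The instance is nondegenerate because $\sup_\Theta\lambda_a=\eta a>0$.

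As $\eta\to0$, the set $\Lambda_a=\{\lambda\in\Theta:\lambda_a>0\}$ shrinks to the point $\mu+ae_a-10e_{a+1}$. Fix $\eta$ so small that the three sets are disjoint and, on $\Lambda_a$,
$$\frac{a^2}2\le\mathrm{kl}(\mu_a,\lambda_a)\le1.1\,\frac{a^2}2,\qquad\mathrm{kl}(\mu_{a+1},\lambda_{a+1})\ge40,\qquad\mathrm{kl}(\mu_{a-1},\lambda_{a-1})\le\frac1{10}.\tag{11}$$
Almost surely, TS pulls arm $a$ exactly when its sample lies in $\Lambda_a$.

**A lower bound on exploration.** Let $W_t=\int_{\Lambda_1\cup\Lambda_2\cup\Lambda_3}e^{\ell_t}\,d\Pi$. Pulls of arm $0$ do not change $W_t$. Condition on the past and on the event that round $t+1$ uses a nonzero arm. This arm is $b$ with probability $\pi_b=\Pi_t(\Lambda_b)/\sum_a\Pi_t(\Lambda_a)$. In that case, Jensen's inequality gives
$$\ln W_{t+1}-\ln W_t\ge\ln\pi_b+\int(\ell_{t+1}-\ell_t)\,d\Pi_t(\cdot\mid\Lambda_b).$$
By (11), the right side has conditional mean at least $-\ln3-4.95>-7$. Its conditional variance is bounded. There are infinitely many such rounds, by (3). The strong law for martingales thus gives $\ln W_t\ge-7|n(t)|$ for all large $t$.

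On the other hand, (3) and Fact A.3 give $\ln W_t\le-(1-o(1))\ln t$. So almost surely every limit path in Theorem 4.3(c) satisfies $|x(s)|\ge s/7$.

**At most one constraint is tight.** Fix such a path. If $z_1(s)=z_2(s)=z_3(s)=0$ for some $s>0$, then (11) gives $3s\ge40|x(s)|\ge40s/7$, which is false.

An increment of $I_a$ along $x$ lies between the smallest and largest increments of $\mathrm{KL}_{x}(\lambda)$ over $\lambda\in\Lambda_a$. In particular, $z$ is Lipschitz. Let $s\in(0,1)$ be a point where $x$ and $z$ are differentiable, and suppose that exactly the constraints $b$ and $b+1$ are tight. Then $\dot x_{b+2}=0$.

The equation $\dot z_b=0$ gives $\dot x_{b+1}\le1/40$. We also have $\dot x_b\le1/d_b\le2$. The equation $\dot z_{b+1}=0$ then gives
$$1\le4.95\,\dot x_{b+1}+\dot x_b/10<1,$$
a contradiction. So at almost every $s$, at most one constraint is tight.

**Conclusion.** Consider the slope $\sum_aa\,\dot x_a$ of the rescaled regret. It is $0$ if no constraint is tight. By (11), it lies in $[2/(1.1b),\,2/b]$ if only constraint $b$ is tight. These four ranges are disjoint.

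If $\mathcal R(T)/\ln T$ converged, then $\sum_aa\,x_a(s)$ would be linear in $s$. So there would be an arm $b$ such that the other two coordinates of $x$ vanish identically. Then (11) would give $I_{b+1}(x(1))\le x_b(1)/10\le1/5$, contradicting (2). ∎
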